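\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ell}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Spherical Triangle Algorithm: Best-Case Complexity on Boundary Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Spherical Triangle Algorithm (Spherical-TA) of Kalantari and Zhang tests whether the origin lies in the convex hull of a set $S$ of unit vectors in $\R^m$. It takes $O(1/\varepsilon^2)$ iterations, and $O(1/\varepsilon)$ under a condition on its iterates. We ask how fast it can be when $S$ is chosen in its favor, with knowledge of $\varepsilon$. We assume that the origin is on the boundary of $conv(S)$ and that the starting point is at height $\eta$ above a supporting hyperplane through the origin. First, with arbitrary strict pivots the residual after $k$ iterations is at least $2\eta/(e(k+3))$, and the constant $2/e$ is asymptotically attained in $\R^3$. Next, with deepest pivots (von Neumann's algorithm) the residual is at least
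\[
\eta\,k^{-1/2}\exp\big(-C_m(\ln 2k)^{1-1/(205m^2)}\big)
\]
for every $S$ and every $k\geq1$. Thus for fixed $m$ and $\eta$, deepest pivots need $\varepsilon^{-2+o(1)}$ iterations on every such input, including inputs on which shallower pivots need only $O(1/\varepsilon)$. Finally, a correction factor of this form is necessary. For each $m\geq6$ and all large $k$ we construct $O(\log k)$ points, with $\eta=1/\sqrt2$, on which deepest pivots reach residual $k^{-1/2}\exp(-c_m(\ln k)^{1-2/(m-3)})$ in $k$ iterations.
\end{abstract}

\section{Introduction}\label{sec1}

Let $S\subset\R^m$ be a finite set of unit vectors. {\it Spherical Convex Hull Membership} (Spherical-CHM) asks for a point of $conv(S)$ of norm at most $\varepsilon$, or a hyperplane separating $conv(S)$ from the origin. Kalantari and Zhang \cite{KZ} reduce general convex hull membership to this case by scaling the points onto a sphere around the query. They then apply the Triangle Algorithm \cite{K15}. Given an iterate $p\in conv(S)$, the resulting {\it Spherical-TA} selects any {\it strict pivot}, that is, any $v\in S$ with $p^Tv\leq0$, and moves to the point of the segment $pv$ nearest to the origin. If it always selects a {\it deepest} pivot, one minimizing $p^Tv$, it is von Neumann's algorithm \cite{Dantzig}, a special case of the Frank--Wolfe method with exact line search.

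Every choice of strict pivots terminates in $O(1/\varepsilon^2)$ iterations. It is shown in \cite{KZ} that $O(1/\varepsilon)$ iterations suffice if each iterate has the {\it $\varepsilon$-property}, meaning that there is a pivot at distance at least $\sqrt{1+\varepsilon}$ from it, and such pivots are used. The implementation in \cite{KZ} also enlarges $S$ by convex combinations of its points. When the origin is in the interior of $conv(S)$, deepest pivots converge linearly \cite{EF}. The remaining question is what a good choice of pivots, or a well-chosen set of points, can achieve when the origin is on or near the boundary.

Earlier lower bounds are of two kinds. Those of the first kind exhibit one slow input. Examples are the high-dimensional simplex \cite{Jaggi}, the three points in the plane on which Kalantari \cite{K26} shows that Spherical-TA takes $\Theta(1/\varepsilon^2)$ iterations, and the slow Frank--Wolfe trajectories on balls in \cite{Halbey}. Those of the second kind, due to Canon and Cullum \cite{CC} and Wolfe \cite{Wolfe}, apply to any fixed polytope on which the iterates zigzag toward a proper face. They show that the squared residual exceeds $1/(k\log^{2+\xi}k)$ for infinitely many $k$, for each $\xi>0$; see \cite{Pokutta} for a recent account. Such a bound says nothing about a prescribed $k$. In particular it allows a set $S$, adapted to $\varepsilon$, on which accuracy $\varepsilon$ is reached early. We will see that such sets exist. The perceptron cycling theorem \cite{BL,AH} bounds a quantity analogous to the one we estimate below, but its constants depend on the conditioning of $S$.

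This article has three contributions. All concern a starting point at constant height above a supporting hyperplane through the origin. First, we determine the best case over all sets and all strict pivots. It is $\Theta(1/\varepsilon)$ iterations, and for height one we find the leading constant. So the order of the conditional bound of \cite{KZ} cannot be beaten on any input of this kind. The fastest run spends half of its time on orthogonal pivots, which are the worst pivots for a single step. Second, and this is the main result, we prove that in fixed dimension deepest pivots need $\varepsilon^{-2+o(1)}$ iterations on {\it every} set. The bound does not depend on the number of points or on their conditioning. Third, we show that for $m\geq 6$ the $o(1)$ cannot be removed: deepest pivots can beat $1/\varepsilon^2$ by more than any power of $\log(1/\varepsilon)$.

Section \ref{sec2} sets up the notation, and Section \ref{sec3} treats arbitrary strict pivots. Section \ref{sec4} proves a theorem on nested convex bodies, which Section \ref{sec5} uses to obtain the lower bound for deepest pivots. Section \ref{sec6} gives the construction. We close with some open questions.

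\section{A Summary of Spherical-TA, Height and Mass}\label{sec2}

Throughout, $m\geq2$, and $C$ denotes a positive constant that depends only on $m$ and may change from line to line. A {\it run} starts at a point $p_0\in S$. While $p_k\neq0$, it may select a strict pivot $v_k\in S$ and set $p_{k+1}=(1-\alpha_k)p_k+\alpha_kv_k$, the point of $p_kv_k$ nearest to the origin. The {\it residual} is $\delta_k=\|p_k\|$. We do not consider anti-pivots (away steps) or other corrections.

\begin{definition}
A run has {\it height} $\eta>0$ if there is a unit vector $a$ such that $a^Tp_0\geq\eta$ and $a^Tv\geq0$ for all $v\in S$. Its {\it mass} after $k$ iterations is $M_k=\prod_{t<k}(1-\alpha_t)^{-1}$.
\end{definition}

When $0\in conv(S)$, a run has positive height exactly when $p_0$ is outside the smallest face containing the origin. Adding normalized convex combinations to $S$ preserves the height. The next observation also underlies \cite{CC,Wolfe}.

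\begin{lemma}\label{height}
A run of height $\eta$ satisfies $\delta_k\geq\eta/M_k$.
\end{lemma}

\begin{proof}
We have $p_k=M_k^{-1}p_0+(1-M_k^{-1})x$ with $x\in conv(S)$. Take the inner product with $a$.
\end{proof}

\begin{remark}
If we only know that $a^Tv\geq-\rho$ on $S$, for some $\rho\geq0$, the same proof gives $\delta_k\geq\eta/M_k-\rho$. Our bounds on $M_k$ do not use the height. Hence the lower bounds on the number of iterations also hold for queries near the boundary, with $\varepsilon+\rho$ in place of $\varepsilon$.
\end{remark}

We will work with the quantities
\[
c_k=-p_k^Tv_k,\qquad q_k=M_kp_k,\qquad \lambda_k=M_{k+1}-M_k,\qquad \tau_k=M_k\delta_k^2 .
\]
Note that $\tau_0=1$ and $\tau_k=\delta_k\|q_k\|=\|q_k\|^2/M_k$.

\begin{prop}\label{basic}
Every run satisfies
\begin{gather}
\delta_{k+1}^2=\frac{\delta_k^2-c_k^2}{1+\delta_k^2+2c_k},\qquad \delta_k^2\leq\frac1{k+1},\label{eq:delta}\\
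q_{k+1}=q_k+\lambda_kv_k,\qquad q_{k+1}^Tv_k=\tau_{k+1},\qquad\lambda_k=\tau_{k+1}-q_k^Tv_k,\label{eq:step}\\
\frac{\tau_{k+1}}{\tau_k}=\frac{1-c_k^2/\delta_k^2}{1+c_k}\leq1,\label{eq:tau}\\
\|q_{k+1}\|^2-\|q_k\|^2=\tau_{k+1}^2-(q_k^Tv_k)^2=2\lambda_k\tau_{k+1}-\lambda_k^2,\label{eq:energy}\\
\mu_k:=\frac{\lambda_k}{M_k}=\frac{\delta_k^2+c_k}{1+c_k},\qquad 1-\mu_k^2=\frac{1-\delta_k^2}{1-\delta_{k+1}^2}.\label{eq:mu}
\end{gather}
\end{prop}

\begin{proof}
Projecting the origin onto the line $p_kv_k$ gives $\alpha_k=(\delta_k^2+c_k)/(1+\delta_k^2+2c_k)\in(0,1/2]$. It also gives the formula for $\delta_{k+1}$ and the relation $p_{k+1}^Tv_k=\delta_{k+1}^2$. Hence $\delta_{k+1}^2\leq\delta_k^2/(1+\delta_k^2)$, which yields the bound in (\ref{eq:delta}), as in \cite{KZ}. Multiplying by $M_{k+1}$ gives (\ref{eq:step}). The other identities follow by substitution.
\end{proof}

\section{Best-Case Complexity with Arbitrary Strict Pivots}\label{sec3}

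\begin{thm}\label{thm1}
In any dimension, every run satisfies $M_k\leq e(k+3)/2$. In particular, a run of height $\eta$ satisfies
\[
\delta_k\geq\frac{2\eta}{e(k+3)}.
\]
\end{thm}

\begin{proof}
Let $k\geq1$, $T=\lceil k/2\rceil$ and $t_j=\min\{j,T\}$. For $t\geq1$, the function $\ln(1+\mu)+\frac t2\ln(1-\mu^2)$ on $[0,1)$ is maximized at $\mu=1/(t+1)$. Its maximum is
\[
g(t)=\tfrac12\big[(t+2)\ln(t+2)-2(t+1)\ln(t+1)+t\ln t\big].
\]
Also $\mu_0=1$ and $g(0)=\ln2$. Therefore
\[
\ln M_k=\sum_{j=0}^{k-1}\ln(1+\mu_j)\leq\sum_{j=0}^{k-1}g(t_j)-\frac12\sum_{j=1}^{k-1}t_j\ln(1-\mu_j^2).
\]
By (\ref{eq:mu}) and (\ref{eq:delta}),
\[
-\sum_{j=1}^{k-1}t_j\ln(1-\mu_j^2)=\sum_{t=1}^T\ln\frac{1-\delta_k^2}{1-\delta_t^2}\leq\sum_{t=1}^T\ln\frac{t+1}{t}=\ln(T+1).
\]
The sum $\sum_{j<T}g(j)$ telescopes to $\frac12[(T+1)\ln(T+1)-T\ln T]\leq\frac12[\ln(T+1)+1]$. The remaining $k-T\leq T$ terms each equal $g(T)\leq1/(2T)$. Altogether $\ln M_k\leq\ln(T+1)+1$. Now apply Lemma \ref{height}.
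\end{proof}

\begin{thm}\label{thm2}
For all large $k$ there are a set $S\subset\R^3$ of unit vectors with $0\in conv(S)$ and a run of height $1$ on $S$ with $\delta_k\leq(2/e+o(1))/k$.
\end{thm}

\begin{proof}
Let $p_0=(0,0,1)$ and take all pivots on the equator. Then $p_j=(y_j,1/M_j)$ with $y_j\in\R^2$, and $c_j$ can be given any value in $[0,\|y_j\|]$. Put $T=\lfloor k/2\rfloor+1$ and $\mu=1/(T+1)$.

In the first $T$ iterations choose $c_j=0$. This gives $\delta_T^2=\mu$ and $M_T=T+1$.

For $j=T+i$, $0\leq i\leq T-4$, choose $c_j=(\mu-\delta_j^2)/(1-\mu)\in[0,2\mu]$, so that $\mu_j=\mu$. To see that this is possible, note that (\ref{eq:mu}) inductively gives
\[
1-\delta_j^2=\frac{1-\mu}{(1-\mu^2)^{i}}\leq\frac{1-\mu}{1-i\mu^2}.
\]
Hence $\delta_j^2\geq\mu-i\mu^2\geq5\mu^2$, and $\|y_j\|^2\geq\delta_j^2-\mu^2\geq4\mu^2$.

At $j=2T-3$ the mass is $M_j=(T+1)(1+\mu)^{T-3}=(e+o(1))T$. Choose $c_j=\|y_j\|$. Then (\ref{eq:delta}) gives $\delta_{2T-2}\leq1/M_j$. Let $S$ consist of $p_0$, the pivots used, and their negatives. As $2T-2\leq k$ and the residual never increases, the theorem follows.
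\end{proof}

\section{Nested Convex Bodies and Orthogonal Projections}\label{sec4}

Consider an increasing sequence of convex bodies. We show that at all but boundedly many indices, some orthogonal projection maps the body almost into its predecessor while hardly moving the first body. The bodies may be arbitrarily eccentric. The projection has to be orthogonal because we will use it as the gradient of a quadratic function.

For a positive semidefinite matrix $F$, let $\Ell(F)$ be the image of the unit ball under $F^{1/2}$. We use two classical facts; see \cite{Schneider}. By John's theorem, every compact convex set $E=-E$ satisfies $\Ell(F)\subset E\subset\sqrt m\,\Ell(F)$ for some $F$. By Minkowski's theorem on the centroid $g$ of a convex body $K\subset\R^m$,
\begin{equation}\label{eq:centroid}
K-K\subset(m+1)(K-g).
\end{equation}

Fix a positive definite $m\times m$ matrix $X$, and let $e_l$ denote the sum of the $l\times l$ principal minors. For $F\succeq0$ define
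\[
\nu_l(F)=\frac{d}{dx}\ln e_l(X+xF)\Big|_{x=1},\qquad\nu(F)=\sum_{l=1}^m\nu_l(F).
\]

\begin{lemma}\label{ellipsoids}
(i) We have $0\leq\nu\leq m^2$, and $F\preceq F'$ implies $\nu_l(F)\leq\nu_l(F')$ for each $l$.

(ii) If $H\geq1$ and $\nu(H^2F)-\nu(H^{-2}F)<1/2$, there is an orthogonal projection $A$ such that both $(I-A)\Ell(X)$ and $A\Ell(F)$ lie in $(C/H)\,\Ell(X+F)$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis in which $\Sigma=X+F$ is diagonal with entries $\sigma_1\geq\dots\geq\sigma_m$. Put $Y=\Sigma^{-1/2}F\Sigma^{-1/2}$, so $0\preceq Y\preceq I$. Writing $Y_J$ for principal submatrices,
\[
e_l(X+xF)=\sum_{|J|=l}\Big(\prod_{i\in J}\sigma_i\Big)\det(I-Y_J+xY_J).
\]
Each determinant is the generating function of a sum of independent Bernoulli variables, whose means are the eigenvalues of $Y_J$. Thus $e_l(X+xF)/e_l(\Sigma)$ is the generating function of a mixture $Z_l$ of such sums, with values in $\{0,\dots,l\}$ and mean $\nu_l(F)$. The set $[l]=\{1,\dots,l\}$ has weight at least $2^{-m}$ in the mixture, so
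\begin{equation}\label{eq:var}
\mathrm{Var}\,Z_l\geq2^{-m}\tr\big(Y_{[l]}-Y_{[l]}^2\big).
\end{equation}

(i): The range of $\nu$ is now clear. Monotonicity is the monotonicity of barrier functions of real stable polynomials, as used in \cite{MSS}; we include the argument. Let $F''\succeq0$ and $P(s,t)=e_l(\Sigma+sX+tF'')$. If $s,t,u$ lie in the open upper half-plane, then $uI+\Sigma+sX+tF''$ has positive definite imaginary part, so its determinant is nonzero. By the Gauss--Lucas theorem the same holds for the $(m-l)$-th derivative of this determinant in $u$. Letting $u\to0$, Hurwitz's theorem gives $P(s,t)\neq0$. Factoring $P$ in $s$, we get $\mathrm{Im}(\partial_sP/P)\leq0$ for such $s,t$.

So near $t=0$ the function $(\partial_sP/P)(0,t)$ is holomorphic, is real on the real axis, and has nonpositive imaginary part above it. Its derivative at $0$ is therefore nonpositive. By Euler's identity this function equals $l-\nu_l(F+tF'')$ for $t\geq0$. This proves (i).

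(ii): We claim that $\mathrm{Var}\,Z_l\leq C/H^2$ for every $l$. Otherwise, for $C$ large, $Z_l$ takes two values $i<i'$ with probability at least $4m/H^2$ each. Replacing $F$ by $H^2F$ multiplies the probability of each value $z$ by $H^{2z}$, up to normalization. After this change $\Pr(Z_l<i')\leq1/(4m)$, so $\nu_l(H^2F)\geq i'-1/4$. Similarly $\nu_l(H^{-2}F)\leq i+1/4$. Together with (i), this contradicts the hypothesis.

Since $Y\succeq Y^2$, we have $Y_{ii}\geq\sum_jY_{ij}^2$. Hence the trace in (\ref{eq:var}) is at least $\sum_{i\leq l<j}Y_{ij}^2$. It follows that $Y_{ij}^2\leq C/H^2$ for all $i\neq j$. The case $l=m$ then gives $\sum_iY_{ii}(1-Y_{ii})\leq C/H^2$.

Let $A$ be the projection onto the coordinates with $Y_{ii}<1/2$. It commutes with $\Sigma$, so
\[
\|\Sigma^{-1/2}AF^{1/2}\|^2\leq\tr(AY)\leq\frac C{H^2},\qquad
\|\Sigma^{-1/2}(I-A)X^{1/2}\|^2\leq\tr\big((I-A)(I-Y)\big)\leq\frac C{H^2}.
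\]
These are the required inclusions.
\end{proof}

\begin{thm}\label{nested}
Let $0\in K_0\subset K_1\subset\dots\subset K_L$ be convex bodies in $\R^m$, let $E_j=K_j-K_j$, and let $0<\theta\leq1/2$. Call $j\geq1$ {\it good} if some orthogonal projection $A$ satisfies
\[
AK_j\subset K_{j-1}+\theta E_j,\qquad(I-A)E_0\subset\theta E_j,
\]
and {\it bad} otherwise. Then at most $C\theta^{-m(m+1)/2}\ln^{m+1}(1/\theta)$ indices are bad.
\end{thm}

\begin{proof}
We start with a volume estimate. If $K\subset K'$ are convex bodies in $\R^d$, then
\begin{equation}\label{eq:vol}
K'\not\subset K+\tfrac\theta2(K-K)\quad\Longrightarrow\quad\vol K'\geq\big(1+(\theta/3)^d\big)\vol K .
\end{equation}
Indeed, some linear functional exceeds its maximum over $K$, at some $x\in K'$, by more than $\theta/2$ times its range on $K$. Then $x+(\theta/3)(K-x)$ lies in $K'$ and misses $K$.

We prove the following claim by induction on $r$. {\it If $G\geq1/\theta$ and $E_L\subset GE_0+N$ for a subspace $N$ of dimension $r$, then the number of bad indices is at most}
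\[
C\,\theta^{-m-(m-1)-\dots-(m-r)}\ln^{r+1}G .
\]
The theorem is the case $r=m$, $G=1/\theta$.

If $r=0$, then $\vol K_L\leq CG^m\vol K_0$ by (\ref{eq:centroid}). By (\ref{eq:vol}), all but $C\theta^{-m}\ln G$ indices are good with $A=I$.

Let $r\geq1$ and put $T_j=E_j\cap N$. For every $j$,
\begin{equation}\label{eq:split}
E_j\subset GE_0+(G+1)T_j .
\end{equation}
Let $H=C_0G^2$, where $C_0$ is large in terms of $m$. Put $j_0=0$, and let $j_{s+1}$ be the first index $j$ with $T_j\supset HT_{j_s}$. This divides the indices into {\it pieces} $I_s=[j_s,j_{s+1})$, the last of which ends at $L$.

{\it Bad indices within one piece.} Let $j$ be the last index of $I_s$. Since $T_j\not\supset HT_{j_s}$, some linear functional on $N$ has a smaller maximum on $T_j$ than on $HT_{j_s}$. Its kernel $N'$ has dimension $r-1$, and $T_j\subset HT_{j_s}+N'$ by symmetry. By (\ref{eq:split}), $E_j\subset3GH\,E_{j_s}+N'$. So the induction hypothesis applies to the piece, with $3C_0G^3$ in place of $G$. An index that is good for the piece is good for the whole sequence, because $E_0\subset E_{j_s}$. We count $j_s$ itself as possibly bad. It now suffices to show that only $C\theta^{-(m-r)}\ln G$ pieces contain a bad index.

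{\it Pieces without bad indices.} Discard the first piece and the last two. Project the bodies onto $N^\perp$, where their volumes grow by a factor of at most $CG^m$ in total. Apply (\ref{eq:vol}) separately for even and odd $s$. After discarding $C\theta^{-(m-r)}\ln G$ pieces we have
\begin{equation}\label{eq:stable}
K_{j_{s+1}}\subset K_{j_{s-1}}+\tfrac\theta2E_{j_{s-1}}+N .
\end{equation}
When $r=m$ this inclusion is trivial.

Let $X$ and $F_j$ be the matrices given by John's theorem for $E_0$ and $T_j$. For $j\in I_s$ we have $HT_{j_{s-1}}\subset T_j$ and $HT_j\subset T_{j_{s+2}}$. Hence
\[
F_{j_{s-1}}\preceq\frac m{H^2}F_j,\qquad\frac{H^2}mF_j\preceq F_{j_{s+2}}.
\]
By Lemma \ref{ellipsoids}(i), the numbers $\nu(F_{j_s})$ are nondecreasing and lie in $[0,m^2]$. After discarding at most $6m^2$ more pieces, $\nu(F_{j_{s+2}})-\nu(F_{j_{s-1}})<1/2$. For each $j$ in a remaining piece $I_s$, Lemma \ref{ellipsoids}(ii), with $H/\sqrt m$ in place of $H$, gives an orthogonal projection $A$ with
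\begin{equation}\label{eq:sep}
(I-A)E_0\subset\frac CHE_j,\qquad AT_j\subset\frac CHE_j .
\end{equation}
Here we used $\Ell(X+F_j)\subset\Ell(X)+\Ell(F_j)\subset2E_j$, and $C$ does not depend on $C_0$.

Let $w\in K_j$. By (\ref{eq:stable}), $w=w'+y$, where $w'\in K_{j_{s-1}}+\frac\theta2E_{j_{s-1}}\subset2E_{j_{s-1}}$ and $y\in3T_j$. By (\ref{eq:split}), $w'=x+y'$, where $x\in2GE_0$ and $y'\in(4G/H)T_j$. Then (\ref{eq:sep}) gives
\[
Aw-w'=-(I-A)x+A(y+y')-y'\in\frac{CG}HE_j\subset\frac\theta2E_j ,
\]
provided $C_0$ is large. Thus $Aw\in K_{j-1}+\theta E_j$. Also $(I-A)E_0\subset\theta E_j$ by (\ref{eq:sep}). So $j$ is good.
\end{proof}

\section{Deepest Pivots and their Complexity on Every Input}\label{sec5}

In this section every pivot is strict and deepest. Define
\[
f(x)=\max\Big\{0,\ \max_{v\in S}(-x^Tv)\Big\},\qquad K(R)=\{x:f(x)\leq1,\ \|x\|\leq R\},\qquad E(R)=K(R)-K(R).
\]
The function $f$ is sublinear and $1$-Lipschitz, and $f(q_t)=-q_t^Tv_t$.

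Since $M_k=\|q_k\|/\delta_k$, the run of Theorem \ref{thm2} gains its mass by letting $\|q_k\|$ grow like $\sqrt k$. We show that with deepest pivots $\|q_k\|=k^{o(1)}$. At most scales, Theorem \ref{nested} provides a copy of the trajectory close to the origin, with almost the same step lengths and almost no larger values of $f$. The copy has no room to grow, and this limits the growth of the original.

\begin{lemma}\label{scales}
Let $\theta\leq1/2$ be a power of two. For all but $C\theta^{-m^2}$ values $R\in\{1,2,4,\dots\}$ there is an orthogonal projection $A$ with
\begin{equation}\label{eq:good}
AK(R)\subset K(\theta R)+\theta E(R),\qquad(I-A)v\in\theta E(R)\quad\text{for all }v\in S .
\end{equation}
\end{lemma}

\begin{proof}
For each integer $0\leq i<\log_2(1/\theta)$, apply Theorem \ref{nested} to $K_j=K(2^i\theta^{-j})$, with $L$ arbitrarily large. The body $K_0$ contains the unit ball, so $S\subset E_0$. The logarithmic factors are absorbed because $m^2>m(m+1)/2$.
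\end{proof}

Fix $k$ with $p_k\neq0$. {\it Stage} $i$ consists of the iterations $t<k$ with $2^i\leq1/\delta_t<2^{i+1}$. The {\it gain} of iteration $t$ is $\ln(\|q_{t+1}\|^2/\|q_t\|^2)$, and the gain of a stage is the sum of the gains of its iterations.

\begin{lemma}\label{stage}
Every stage has gain at most $C$. Let $\gamma\leq1/4$ be a power of two. If $i\geq1$ and (\ref{eq:good}) holds for $\theta=\gamma^4$ and $R=2^{i+2}/\gamma$, then stage $i$ has gain at most $C\gamma^{1/41}$.
\end{lemma}

\begin{proof}
By (\ref{eq:tau}) and (\ref{eq:energy}), iteration $t$ has gain at most $\delta_t^2$, and its gain is nonpositive unless $c_t<\delta_t^2$. Stage $0$ has at most three iterations. So let $i\geq1$, and suppose the stage has an iteration with $c_t<\delta_t^2$. Let $t_0$ be the first such iteration and $t_1-1$ the last. It suffices to bound $\ln(\|q_{t_1}\|^2/\|q_{t_0}\|^2)$.

{\it Normalization.} Put $D=2^{i+2}$. Since $\delta_{t_1-1}\leq1/2$, (\ref{eq:delta}) gives $\delta_{t_1}\geq\delta_{t_1-1}/2\geq1/D$. For $t_0\leq t\leq t_1$ let $x_t=q_t/\tau_{t_0}$ and $f_t=f(x_t)$. For $t_0\leq t<t_1$ let $s_t=\lambda_t/\tau_{t_0}$; all sums below are within this range. By Proposition \ref{basic},
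\begin{equation}\label{eq:x}
x_{t+1}=x_t+s_tv_t,\qquad f_t\leq s_t\leq f_t+1,\qquad\|x_{t+1}\|^2-\|x_t\|^2=s_t^2-2s_tf_t .
\end{equation}
Moreover $\|x_t\|\leq1/\delta_t\leq D$ and $\|x_{t_0}\|\geq D/4$, which proves the first assertion. We also have $f_{t_0}<1$ and $f_{t_1}\leq f_{t_1-1}+s_{t_1-1}<3$. Finally,
\begin{equation}\label{eq:sums}
\sum s_t\leq\frac{M_{t_1}}{\tau_{t_1}}\leq D^2,\qquad\sum s_t^2\leq\|x_{t_0}\|^2+2\sum s_t(s_t-f_t)\leq3D^2 .
\end{equation}

{\it Long steps.} For $h\geq1$ let $U(h)=\sum_{f_t>h}s_t^2$. We bound $U$ by comparing with an earlier iterate, as in last-iterate analyses of the subgradient method \cite{SZ}, and then iterating the resulting inequality, as in Gehring's lemma \cite{Gehring}.

Let $r+1,\dots,r'$ be a maximal interval of indices with $f_t>h$. Then $r\geq t_0$ and $f_r\leq h$. On this interval $(x_t-x_r)^Tv_t\leq h-f_t\leq2h-s_t$. Therefore
\[
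0\leq\|x_{r'+1}-x_r\|^2\leq s_r^2+\sum_{t=r+1}^{r'}s_t(4h-s_t).
\]
Since $s_r^2\leq4h^2\leq4hs_{r+1}$, summing over all such intervals gives
\[
U(h)\leq8h\sum_{f_t>h}s_t\leq8\big(U(h)-U(16h)\big)+\tfrac12U(16h).
\]
Thus $U(16h)\leq\frac{14}{15}U(h)$. As $\log_{16}(15/14)>1/41$, (\ref{eq:sums}) yields
\begin{equation}\label{eq:tail}
U(1/\gamma)\leq C\gamma^{1/41}D^2 .
\end{equation}

{\it The copy near the origin.} Call $t$ {\it low} if $f_t\leq1/\gamma$ and {\it high} otherwise. Both $t_0$ and $t_1$ are low. Let $g$ be the centroid of $K(R)$, and put
\[
d=(m+1)\gamma^3g,\qquad z_t=Ax_t+d .
\]
Then $\|d\|\leq C\gamma^2D$, and by (\ref{eq:centroid}),
\begin{equation}\label{eq:shift}
d+\gamma^3E(R)\subset(m+1)\gamma^3K(R).
\end{equation}
If $t$ is low, then $x_t\in\rho K(R)$ with $\rho=\max\{f_t,\gamma\}\leq1/\gamma$. By (\ref{eq:good}) and (\ref{eq:shift}), $z_t\in\rho K(\theta R)+(m+1)\gamma^3K(R)$. Hence
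\begin{equation}\label{eq:copy}
f(z_t)\leq f_t+C\gamma,\qquad\|z_t\|\leq C\gamma^2D\qquad\text{for low }t.
\end{equation}
For $v\in S$, the same two inclusions give $f(d-(I-A)v)\leq C\gamma^3$. Testing against $v$ itself, $\|(I-A)v\|^2\leq d^Tv+C\gamma^3$. Consequently
\[
\sum s_t\|(I-A)v_t\|^2\leq d^T(x_{t_1}-x_{t_0})+C\gamma^3D^2\leq C\gamma^2D^2 .
\]
Since $s_t\leq2/\gamma$ for low $t$, we obtain
\begin{equation}\label{eq:leak}
\sum_{t\text{ low}}s_t^2\|(I-A)v_t\|^2\leq C\gamma D^2 .
\end{equation}

{\it Comparison.} Let $\Phi(x)=\|Ax\|^2+2d^Tx$. This function is convex, and its gradient at $x_t$ is $2z_t$. For consecutive low indices $t<t'$,
\[
\Phi(x_{t'})-\Phi(x_t)\geq\|A(x_{t'}-x_t)\|^2-2f(z_t)\sum_{r=t}^{t'-1}s_r .
\]
If $t'=t+1$, then (\ref{eq:x}) and (\ref{eq:copy}) give
\[
\|x_{t'}\|^2-\|x_t\|^2\leq\Phi(x_{t'})-\Phi(x_t)+C\gamma s_t+s_t^2\|(I-A)v_t\|^2 .
\]
If $t'>t+1$, then $f(z_t)\leq C/\gamma$ and $s_t\leq2/\gamma$, while $s_r>1/\gamma$ for $t<r<t'$. With $V=\sum_{t<r<t'}s_r^2$ we get $\Phi(x_{t'})-\Phi(x_t)\geq-CV$ and $\|x_{t'}\|^2-\|x_t\|^2\leq s_t^2+V\leq5V$. So in this case
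\[
\|x_{t'}\|^2-\|x_t\|^2\leq\Phi(x_{t'})-\Phi(x_t)+CV .
\]
By convexity and (\ref{eq:copy}), $\Phi(x_{t_1})-\Phi(x_{t_0})\leq2z_{t_1}^T(x_{t_1}-x_{t_0})\leq C\gamma^2D^2$. Summing over all consecutive pairs and using (\ref{eq:sums}), (\ref{eq:tail}) and (\ref{eq:leak}), we conclude that
\[
\|x_{t_1}\|^2-\|x_{t_0}\|^2\leq C\gamma^{1/41}D^2 .
\]
As $\|x_{t_0}\|\geq D/4$, the lemma follows.
\end{proof}

\begin{thm}\label{main}
Let $\beta=1-1/(205m^2)$. There is a constant $C_m$ such that, for every finite set $S$ of unit vectors in $\R^m$, every run of $k\geq1$ iterations with deepest pivots satisfies
\[
M_k\leq\sqrt k\,\exp\big(C_m(\ln2k)^\beta\big).
\]
In particular, if the run has height $\eta$, then $\delta_k\geq\eta\,k^{-1/2}\exp\big(-C_m(\ln2k)^\beta\big)$.
\end{thm}

\begin{proof}
We first bound $\|q_k\|$, for which we may assume $p_k\neq0$. Let $L=\lceil\log_4k\rceil+1$. The stages $i\geq L$ have total gain at most $k4^{-L}\leq1$. For the others, Lemmas \ref{scales} and \ref{stage} give
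\[
\ln\|q_k\|^2\leq C\big(\gamma^{-4m^2}+L\gamma^{1/41}\big).
\]
Let $\gamma$ be the largest power of two not exceeding $\frac14L^{-1/(5m^2)}$. The right side is then at most $C(L^{4/5}+L^\beta)$. The same argument applies to every earlier iterate, so
\[
Q:=\max_{t\leq k}\|q_t\|\leq\exp\big(C(\ln2k)^\beta\big).
\]
Now sum (\ref{eq:energy}) and use $\tau_{t+1}\leq Q^2/M_{t+1}$:
\[
\sum_{t<k}\lambda_t^2\leq1+2Q^2\sum_{t<k}\frac{\lambda_t}{M_{t+1}}\leq1+2Q^2\ln M_k .
\]
By the Cauchy--Schwarz inequality, $M_k\leq1+\sqrt{k(1+2Q^2\ln M_k)}$. By Theorem \ref{thm1}, $\ln M_k\leq C\ln2k$. This gives the bound on $M_k$, and Lemma \ref{height} gives the bound on $\delta_k$.
\end{proof}

\begin{cor}
Fix $m$ and $\eta$. Suppose $0\in conv(S)$, and consider a run of height $\eta$ with deepest pivots. It needs $\varepsilon^{-2+o(1)}$ iterations to reach residual $\varepsilon$, uniformly in $S$. Only $O(1/\varepsilon)$ of its iterates have the $\varepsilon$-property.
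\end{cor}

\begin{proof}
The first assertion follows from Theorem \ref{main} and (\ref{eq:delta}). A deepest pivot is a point of $S$ farthest from the iterate, so the $\varepsilon$-property implies $\delta_k^2+2c_k\geq\varepsilon$. In that case $\delta_k^2-\delta_{k+1}^2\geq(\delta_k^2+c_k)^2/4\geq\varepsilon^2/16$. After $1/\varepsilon$ iterations $\delta_k^2\leq\varepsilon$, so this can happen at most $16/\varepsilon$ more times.
\end{proof}

The corollary applies to the sets of Theorem \ref{thm2}. On the same input in $\R^3$, therefore, suitable strict pivots take $O(1/\varepsilon)$ iterations while deepest pivots take $\varepsilon^{-2+o(1)}$. By Theorem \ref{thm1} and (\ref{eq:delta}), no larger gap in the exponents is possible at constant height.

\section{Improved Complexity of Deepest Pivots on Tailored Inputs}\label{sec6}

We now show that Theorem \ref{main} needs a correction factor of the stated form. Zigzagging between two almost antipodal points, both tilted slightly toward the iterate, increases $\|q_k\|$. One such pair is effective for only a bounded number of scales. We therefore pass the zigzag along a long path of pairs, each less deep than the current one until its turn comes. A last pair, tilted the other way, removes the accumulated component of $q_k$ without giving back the mass.

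\begin{thm}\label{example}
For each $m\geq6$ there is $c_m>0$ with the following property. For all large $k$ there are a set $S$ of $O(\log k)$ unit vectors in $\R^m$ with $0\in conv(S)$, and a starting point of height $1/\sqrt2$, from which every run with deepest pivots satisfies
\[
\delta_k\leq k^{-1/2}\exp\big(-c_m(\ln k)^{1-2/(m-3)}\big).
\]
\end{thm}

\begin{proof}
Let $J$ be a large integer; asymptotic notation refers to $J\to\infty$. Put $\Delta=\kappa J^{-1/(m-3)}$, where $\kappa>0$ is small in terms of $m$.

{\it The points.} The grid $\Delta\mathbb{Z}^{m-3}$ contains a self-avoiding path with $J+1$ vertices inside the ball of radius $1/20$ about the origin, obtained by snaking through a cube. The map $x\mapsto(1,x)/\|(1,x)\|$ sends segments in this ball to arcs of great circles in $\R^{m-2}$, and multiplies their lengths by factors in $[0.99,1]$. Let $u_1,\dots,u_{J+1}$ be the images of the vertices, and let $\Gamma_j$ be the arc from $u_j$ to $u_{j+1}$. Its length $\psi_j$ lies in $[0.99\Delta,\Delta]$. It is at angle at least $0.99\Delta$ from each $u_i$ with $i\neq j,j+1$.

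For a unit vector $u\in\R^{m-2}$ and a {\it tilt} $\sigma$, let $v(u,\sigma)=(0,\sigma,\sqrt{1-\sigma^2}\,u)$. Put
\[
B_j=\frac{4^j}\Delta,\qquad\sigma_j=\frac{\Delta^2}{4B_j}\quad(1\leq j\leq J),\qquad\sigma_{J+1}=-\frac{\sigma_J}4 .
\]
The set $S$ consists of $p_0=(1/\sqrt2,\,1/2,\,u_1/2)$, the pairs $v(\pm u_j,\sigma_j)$ for $j\leq J+1$, and one {\it switch point} $v_j^*$ for each $j\leq J$. The switch points will be chosen during the run. Each has the form $v(\pm u,\sigma)$, with
\begin{equation}\label{eq:admissible}
u\in\Gamma_j\text{ at angle at least }0.4\Delta\text{ from both ends},\qquad\sigma_j/3\leq\sigma\leq2\sigma_j/3 .
\end{equation}
The midpoints of the first and last pairs lie on the second coordinate axis, on opposite sides of the origin. Hence $0\in conv(S)$. The first coordinate shows that $p_0$ has height $1/\sqrt2$.

{\it Which pivot is deepest.} We drop the iteration index and use primes for the next iterate. Say that $q$ is of {\it type} $j$ if
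\[
q=(1/\sqrt2,\,b,\,y),\qquad y=\pm ru_j,\qquad b>0,\qquad0<r<1+b .
\]
Then $q^Tp_0\geq(1+b-r)/2>0$, so $p_0$ is not a strict pivot. With $\xi=b/r$, the other points have {\it relative depth}
\begin{equation}\label{eq:depth}
-q^Tv(u,\sigma)/r=\sqrt{1-\sigma^2}\cos\angle(u,-y)-\sigma\xi .
\end{equation}
Call $v(-y/r,\sigma_j)$ the {\it natural} pivot. The following comparisons hold for any switch points satisfying (\ref{eq:admissible}).

Let $j\leq J$ and $\xi\leq1.1B_j$. The natural pivot has relative depth at least $1-0.28\Delta^2$. A point with $\angle(u,-y)\geq0.99\Delta$ has relative depth at most
\[
1-0.48\Delta^2+|\sigma_{J+1}|\xi\leq1-0.41\Delta^2 .
\]
The point $v_{j-1}^*$, if it exists, has tilt greater than $\sigma_j$, so it too is less deep than the natural pivot. Thus only $v_j^*$ can compete with the natural pivot.

Let $j=J+1$. The natural pivot is deeper than the other point of its pair, and has relative depth at least $1-\Delta^6$. All remaining points have relative depth at most $\cos(0.4\Delta)$. So the natural pivot is the unique deepest pivot.

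{\it Rounds $1,\dots,J$.} Put $B=b/\tau$, and note that $B\leq\|q\|/\tau=1/\delta$. Round $j$ will use natural pivots until $B\geq B_j$, and then use $v_j^*$ once. We show inductively that every iterate of round $j$ is of type $j$, with $b\geq1/2$ and $B\leq B_j+O(1)$. We also show that $r=(1+O(\Delta^2))\tau$, except at $q_0$, where $r=b=1/2$ and $\tau=1$. These facts imply $\xi\leq1.1B_j$.

At such an iterate, let $v$ be the natural pivot or $v_j^*$, with the sign opposite to $y$, and let $\sigma$ be its tilt. Put $h=-q^Tv/\tau$. Then $0<h\leq1/2$ at $q_0$, and $h=1+O(\Delta^2)$ afterwards. In both cases $h\delta\leq3/4$. By (\ref{eq:tau}) and (\ref{eq:step}),
\begin{equation}\label{eq:local}
\frac\tau{\tau'}=\frac{1+h\delta^2}{1-h^2\delta^2}=1+O(\delta^2),\qquad\lambda=\tau'+h\tau,\qquad b'=b+\lambda\sigma .
\end{equation}
Hence $B<B'\leq B+O(1)$. If $v$ is the natural pivot, then $y'$ is a multiple of $u_j$, and the identity $q'^Tv=\tau'$ gives
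\[
\frac{r'}{\tau'}=\frac{1-\sigma_jB'}{\sqrt{1-\sigma_j^2}}=1+O(\Delta^2).
\]
So natural pivots preserve the inductive claims, and $\xi'$ is an increasing function of $B'$.

Now consider the first iterate with $B\geq B_j$. The round began with $\xi\leq(1/4+o(1))B_j$. So the present value of $\xi$, which is $(1+o(1))B_j$, exceeds all its earlier values in the round. Fix $\xi^*=(1+o(1))B_j$ below the present value and above the earlier ones.

For $\phi\in[0.45\psi_j,0.55\psi_j]$, let $u(\phi)\in\Gamma_j$ be at angle $\phi$ from $u_j$. Define $\sigma(\phi)\geq0$ by
\[
\sqrt{1-\sigma(\phi)^2}\cos\phi-\sigma(\phi)\xi^*=\sqrt{1-\sigma_j^2}-\sigma_j\xi^* .
\]
The left side is strictly decreasing in the tilt. The solution is continuous in $\phi$ and equals
\[
\sigma(\phi)=\sigma_j\big(1-(2+o(1))\phi^2/\Delta^2\big)\in[\sigma_j/3,\,2\sigma_j/3].
\]
Consider the candidate $v(\mp u(\phi),\sigma(\phi))$, with the sign opposite to that of $y$. It satisfies (\ref{eq:admissible}). At iterates where $y$ has the present sign, its relative depth minus that of the natural pivot is $(\sigma_j-\sigma(\phi))(\xi-\xi^*)$, by (\ref{eq:depth}). At the other iterates of the round it is not a strict pivot. So it is the unique deepest pivot now, and the natural pivot was the unique deepest pivot earlier in the round.

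Since $\delta\leq1/B\leq\Delta$, (\ref{eq:local}) gives $\lambda=(2+O(\Delta^2))r$. Thus
\[
y'=\pm r\big(u_j-(2+O(\Delta^2))\,u(\phi)\big).
\]
This vector lies in the plane of $\Gamma_j$. Its component orthogonal to $u_{j+1}$ is a fixed nonzero multiple of $\sin\psi_j-(2+O(\Delta^2))\sin(\psi_j-\phi)$. This is continuous in $\phi$, negative at $0.45\psi_j$, and positive at $0.55\psi_j$. Choose $\phi$ where it vanishes, and let $v_j^*$ be the corresponding candidate. Then $q'$ is of type $j+1$, with $r'=(1+O(\Delta^2))\tau'$ and $B'=B_j+O(1)$. This completes the induction.

{\it Growth.} Every iteration of rounds $j=2,\dots,J$ has $B\geq B_j/4$ and tilt $\sigma\geq\sigma_j/3$. Hence $\sigma B\geq\Delta^2/48$. Also $M=\tau/\delta^2\geq bB$. Therefore
\[
\frac{b'}b=1+\frac{\sigma\lambda}b\geq1+\frac{\Delta^2}{48}\cdot\frac\lambda M\geq\Big(\frac{M'}M\Big)^{\Delta^2/48}.
\]
Up to the end of round $J$ we have $M\leq\delta^{-2}=\|q\|^2/\tau^2\leq3B^2+2$. So $M=O(\Delta^{-2})$ at the start of round $2$, and by (\ref{eq:delta}) the $J$ rounds take $O(B_J^2)$ iterations. Let $b_*$ and $M_*$ be the values after round $J$. Then $M_*\geq b_*B_J\geq B_J/2$. Since $m\geq6$, we have $J\Delta^2\to\infty$, and for large $J$,
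\[
b_*\geq\tfrac12\big(\Omega(\Delta4^J)\big)^{\Delta^2/48}\geq\exp(J\Delta^2/48).
\]

{\it The last round.} Let $\zeta=|\sigma_{J+1}|=\Delta^2/(16B_J)$. Suppose $q$ is of type $J+1$ and $b>1$. The natural pivot is used, and $\zeta b\leq\lambda\leq1+r+\zeta b\leq4b$. Thus
\[
(1-4\zeta)b\leq b'\leq(1-\zeta^2)b,\qquad0<r'=\frac{\tau'+\zeta b'}{\sqrt{1-\zeta^2}}<1+b' ,
\]
and $q'$ is again of type $J+1$. As $b_*\leq2B_J$, we reach $b\leq1$ within $O(\zeta^{-2}J)$ iterations. At that point $\|q\|\leq3$ and $M\geq M_*$, so
\[
\delta\leq\frac3{b_*B_J}\leq4^{-J}\exp\Big(-\frac{\kappa^2}{48}J^{1-2/(m-3)}\Big).
\]
The total number of iterations is $O(16^J\Delta^{-6}J)$, which is at most $16^JJ^4$ for large $J$.

Given $k$, take the largest $J$ with $16^JJ^4\leq k$. Then $J=\Theta(\ln k)$, $4^{-J}\leq4(J+1)^2k^{-1/2}$ and $|S|=3J+3$. Later iterations cannot increase the residual, so the theorem follows.
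\end{proof}

\section{Concluding Remarks}

We studied the best case of Spherical-TA for a boundary query and a starting point of constant height. For $m\geq3$, the best choice of points and strict pivots gives $\Theta(1/\varepsilon)$ iterations. With deepest pivots in fixed dimension the exponent is $2$, whichever points are supplied. For fixed $m\geq6$ and height $1/\sqrt2$, the largest factor by which deepest pivots can beat $1/\varepsilon^2$ lies between
\[
\exp\Big(\Omega\big((\ln\tfrac1\varepsilon)^{1-2/(m-3)}\big)\Big)\qquad\text{and}\qquad\exp\Big(O\big((\ln\tfrac1\varepsilon)^{1-1/(205m^2)}\big)\Big).
\]
We have not determined the exact power of the logarithm, nor whether the factor is bounded when $m\leq5$. It would also be of interest to know how many points are needed before some sequence of strict pivots can improve the exponent $2$.

\end{document}
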